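\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Kuramoto networks approximate all passive systems with fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
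In this paper we determine, up to uniform approximation, which systems can be synthesized as mass-spring-damper networks on finite graphs. We consider causal time-invariant systems with uniformly bounded and Lipschitz inputs, which are continuous on a finite time interval or have fading memory on the half line. Fix any smooth periodic spring energy with a nondegenerate global minimum at zero. It is shown that such a system is passive if and only if it is a limit of the boundary behaviors of networks whose springs are all rescaled copies of this single law, started in equilibria of arbitrarily small energy. For sinusoidal springs these networks are, after a change of time scale, the Kuramoto and swing equations with positive weights and zero natural frequencies. If other spring laws are admitted as well, the network can be started with every element relaxed. No transformers, gyrators or sources are used. In contrast, relaxed networks of restoring springs cannot approximate a gyrator.
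\end{abstract}

\section{Introduction}

Networks of masses, springs and dampers are passive: they cannot deliver more energy than they have received or initially stored. The same holds for electrical circuits, hydraulic networks and many consensus algorithms. Van der Schaft and Maschke \cite{SM} identified the structure common to these examples as that of a {\it port-Hamiltonian system on a graph}, whose interconnection is given by an incidence matrix.

General port-Hamiltonian systems appear to form a much larger class. They may contain transformers and gyrators, possibly modulated by the state, and their energy need not split over vertices and edges. The concluding section of \cite{SM} asks how port-based models are related to models based on graphs and terminals, and how port-Hamiltonian systems are related to gradient systems. At the level of external behavior both questions lead to a {\it synthesis} problem: which passive systems can be built from passive two-terminal elements?

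In this paper we solve this problem up to uniform approximation, for bounded Lipschitz inputs, on finite time intervals and, under fading memory, on the half line. {\it Passivity is the only condition, and a single spring law suffices} (Theorem \ref{thm:periodic}). The law may be any smooth periodic energy with a nondegenerate global minimum at zero, and the network starts in an equilibrium of arbitrarily small energy. In particular every such passive system, suitably slowed down, is approximated by the boundary behavior of a Kuramoto network \cite{DB} with positive weights and zero natural frequencies. Such a network is a gradient system. With other spring laws admitted, the initial energy can be taken to be zero (Theorem \ref{thm:relaxed}).

For linear systems, passive synthesis with transformers and gyrators is classical; see \cite{AV,HB}. Bott and Duffin \cite{BD} eliminated the transformers for one-ports. For several ports this is impossible with linear elements, and linear networks without gyrators are reciprocal. Their responses at a single frequency were characterized in \cite{MS}. For nonlinear systems, the realizations in \cite{CC,Wyatt} retain multi-port coupling elements, and reciprocal systems are studied in \cite{Srec}. Static approximation theorems are known in linear elasticity \cite{CS} and for networks with negative differential conductance \cite{Lipka}, while monotone resistive circuits are not universal \cite{WSN}. The closest dynamical result known to us is the universality of neural oscillators \cite{LRM}, which also treats a model of coupled pendula. It concerns finite time intervals and uses freely chosen input and read-out matrices. Here the input and output are the velocities and forces at the same vertices, so that the network itself has to supply the output power.

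The proof has three stages. Section \ref{sec:gradient} is preparatory. It combines the filter banks of Boyd and Chua \cite{BC} with an energy tank \cite{DS}, and writes the result as a gradient system with state-dependent damping, in the spirit of \cite{BCF}. Section \ref{sec:phase} trades this damping for a rapidly oscillating potential, using the spirals of Nash \cite{Nash}; see \cite{Tao} for a related use of isometric embeddings. Section \ref{sec:graphs} generates this potential by pairwise springs. Auxiliary variables are used there as in the gadgets of \cite{KKR,DC}, and the key computation extends Bessel's solution of Kepler's equation \cite{Watson}. The networks are assembled in Section \ref{sec:synthesis}.

\section{Networks and passive systems}\label{sec:setting}

As a guiding example consider the gyrator
\begin{equation}\label{gyrator}
f_1=u_2,\qquad f_2=-u_1 ,
\end{equation}
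with velocities $u$ and forces $f$. It transmits power, but neither stores nor dissipates energy, and it is not reciprocal. A network imitating it has to exert forces of order one while receiving almost no net energy. We first make precise what is meant by imitating.

\subsection{Mass-spring-damper networks}

Consider a finite directed graph with boundary vertices $0,1,\dots,m$, where $0$ is the {\it ground}. Each vertex $v$ has a position $Z_v\in\mR$. The boundary positions are prescribed:
\[
Z_0=0,\qquad Z_i=x_i(t):=\int_0^t u_i(t')\,dt',\quad i=1,\dots,m .
\]
Each edge $e=(v,w)$ carries a {\it spring} with energy $V_e(Z_v-Z_w)$, where $V_e$ is smooth, $V_e\ge0=V_e(0)$, and $V_e''$ is bounded. Let $U(Z)$ be the sum of these energies. Each internal vertex carries a mass $\mu\ge0$ and a damper $c_v>0$ to the ground. The resulting {\it network} is
\begin{equation}\label{network}
\mu\ddot Z_v+c_v\dot Z_v=-\frac{\partial U}{\partial Z_v}\quad(v\mbox{ internal}),\qquad
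f_i=\frac{\partial U}{\partial Z_i}\quad(i=1,\dots,m).
\end{equation}
For $\mu>0$ this is a port-Hamiltonian system on a graph with massless boundary vertices \cite[Section 3.2]{SM}. For $\mu=0$ it is a gradient system. The energy $H=U+\frac{\mu}{2}\sum_v\dot Z_v^2$ satisfies
\begin{equation}\label{balance}
\dot H=f\cdot u-\sum_v c_v\dot Z_v^2 ,
\end{equation}
with sums over the internal vertices. A network is always started at rest in an {\it equilibrium}, that is, a critical point of $U$ with respect to the internal positions for $x=0$. The equilibrium $Z=0$ is called {\it relaxed}.

\subsection{Passive systems}

Fix $R>0$ and a horizon $T\in(0,\infty]$. Throughout, times are finite and at most $T$. The input set $\cK$ consists of all $u:\mR\to\mR^m$ that vanish for $t\le0$ and whose components are bounded by $R$ and $R$-Lipschitz. Thus $|u|\le R_1:=\sqrt m R$.

Let $\cH$ be the set of functions $h:(-\infty,0]\to\mR^m$ with the same bounds, vanishing on $(-\infty,-T]$ if $T<\infty$. With locally uniform convergence it is a compact metrizable space. The {\it history} of $u$ at time $t$ is $u_t:=u(t+\cdot)\in\cH$.

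\begin{definition}
A {\em system} is a continuous map $F:\cH\to\mR^m$, with output $F(u_t)$ at time $t$. It is {\em passive} if
\[
\int_0^t F(u_{t'})\cdot u(t')\,dt'\ge0\quad\mbox{for all }u\in\cK,\ 0\le t\le T .
\]
A network with a given equilibrium {\em $\varepsilon$-realizes} $F$ if $|f(t)-F(u_t)|\le\varepsilon$ for all $u\in\cK$ and $0\le t\le T$.
\end{definition}

For $T<\infty$ these are the continuous, causal, time-invariant operators on $\cK$. For $T=\infty$, continuity of $F$ is the fading memory property of \cite{BC}. No state space model is assumed.

\subsection{The synthesis theorems}

\begin{theorem}\label{thm:periodic}
Let $V$ be smooth and periodic, with $V\ge0=V(0)$ and $V''(0)>0$. A system $F$ is passive if and only if for every $\varepsilon>0$ there exist $\delta>0$ and a network with springs
\begin{equation}\label{law}
V_e(r)=k_e\,\delta\,V(r/\delta),\qquad k_e>0,
\end{equation}
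which $\varepsilon$-realizes $F$ from an equilibrium with $U\le\varepsilon$. The equilibrium can be chosen to be a local minimum of $U$, and $\mu\ge0$ can have any sufficiently small value.
\end{theorem}

\begin{theorem}\label{thm:relaxed}
A system $F$ is passive if and only if for every $\varepsilon>0$ some network, with freely chosen spring laws, $\varepsilon$-realizes $F$ from the relaxed equilibrium.
\end{theorem}

Necessity is immediate in both cases. By (\ref{balance}) the passivity integral is at least $-\varepsilon-\varepsilon R_1t$, and $\varepsilon$ is arbitrary.

For $V(r)=1-\cos r$, introduce the phases $\Theta_v=Z_v/\delta$ and the time $t/\delta$. Then (\ref{network}) becomes
\[
\frac{\mu}{\delta}\,\Theta_v''+c_v\Theta_v'=\sum_w k_{vw}\sin(\Theta_w-\Theta_v),\qquad
\Theta_i'=u_i,\qquad f_i=\sum_w k_{iw}\sin(\Theta_i-\Theta_w).
\]
These are the swing equations without power injections, and for $\mu=0$ the Kuramoto equations with zero natural frequencies.

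\begin{corollary}
Let $T<\infty$. Consider a port-Hamiltonian system with smooth coefficients,
\[
\dot\xi=(J(\xi)-D(\xi))\nabla H(\xi)+g(\xi)u,\qquad f=g(\xi)^T\nabla H(\xi)+A(\xi)u,
\]
where $J=-J^T$, $D=D^T\ge0$ and $A+A^T\ge0$. Suppose it starts in a global minimum of $H$, and that its solutions exist on $[0,T]$ for all $u\in\cK$. Then it is approximated by networks as in Theorems \ref{thm:periodic} and \ref{thm:relaxed}, and in particular by gradient systems on graphs.
\end{corollary}

\pf The initial state is an equilibrium, so the output depends only on the history of the input. This dependence is continuous, and passivity follows from $\dot H\le f\cdot u$. \qed

\subsection{Limitations of restoring springs}

Call a spring {\it restoring} if $rV_e'(r)\ge0$ for all $r$. Every convex spring is restoring.

\begin{proposition}
For sufficiently small $\varepsilon$, no network of restoring springs $\varepsilon$-realizes the gyrator (\ref{gyrator}) from the relaxed equilibrium.
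\end{proposition}

\pf Let $Z$ now denote the internal positions, and let $E$ be the maximum of $H$ on $[0,t]$. Summing $rV_e'(r)\ge0$ over the edges gives $x\cdot f\ge\sum_vZ_v(\mu\ddot Z_v+c_v\dot Z_v)$. Since $\mu|\dot Z|^2\le2E$ and $\mu|Z|^2\le2t^2E$,
\[
\int_0^t x\cdot f\ \ge\ \mu Z(t)\cdot\dot Z(t)-\int_0^t\mu|\dot Z|^2\ \ge\ -4tE .
\]
For an $\varepsilon$-realization of the gyrator, (\ref{balance}) gives $E\le\varepsilon R_1t$. Letting $\varepsilon\to0$ would yield $\int_0^t(x_1u_2-x_2u_1)\ge0$ for all $u\in\cK$. This fails if $u$ is initially a small nonzero multiple of $(t^2,t)$. \qed

\begin{remark}
The initial energy in Theorem \ref{thm:periodic} cannot in general be zero. If $V=1-\cos$, a network started with zero energy defines an odd operator, whereas the passive one-port $f=\max(u,0)$ is not odd.
\end{remark}

\section{From passive systems to gradient systems}\label{sec:gradient}

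From now on $F$ is passive and $\varepsilon>0$ is fixed. Note that $F(0)=0$, as is seen from inputs that start as a small multiple of $-tF(0)$. We write $\|F\|$ for the maximum of $|F|$.

\subsection{Recently supplied energy}

Stored energy will slowly leak away. The following lemma shows that, after adding a little friction, every appreciable output is preceded by a recent supply of energy.

\begin{lemma}\label{lem:supply}
For every $\eta>0$ there exist $\tau,e_0>0$ with the following property. If $u\in\cK$ and $|F(u_t)|\ge\eta$, then for some $t_0\ge0$ with $t-\tau\le t_0\le t$,
\[
\int_{t_0}^t\big(F(u_{t'})\cdot u(t')+\eta|u(t')|\big)\,dt'\ge e_0 .
\]
\end{lemma}

\pf The functions $I_\tau(h):=\int_{-\tau}^0(F(h_t)\cdot h(t)+\eta|h(t)|)\,dt$ are continuous on $\cH$. The set $\{|F|\ge\eta\}$ is compact and does not contain $0$. By a finite covering argument it therefore suffices to find, for each $h\ne0$, some $\tau$ with $I_\tau(h)>0$. If $T<\infty$, take $\tau=T$.

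Let $T=\infty$. Define $\tilde h\in\cH$ by clipping each component of $h(t)$ at the levels $\pm R\max(t+\tau,0)$. Then $\tilde h$ vanishes before $-\tau$, equals $h$ after $-\tau+1$, and satisfies $|\tilde h|\le|h|$. By uniform continuity there is $\tau_1\ge1$, independent of $\tau$, such that $|F(\tilde h_t)-F(h_t)|\le\eta/2$ for $t\ge-\tau+\tau_1$. Passivity, applied to $\tilde h$, gives for $\tau>\tau_1$
\[
I_\tau(h)\ge\frac\eta2\int_{-\tau}^0|h|-2\|F\|\int_{-\tau}^{-\tau+\tau_1}|h| .
\]
Let $\tau\to\infty$. If $h$ is integrable, the first term has a positive limit and the second tends to zero. Otherwise the first tends to infinity and the second is bounded. \qed

\subsection{A robust gradient model}

A {\it gradient model} is an equation
\begin{equation}\label{model}
G(s)\dot q=Y(q,x):=\big(k(x-p),\,-as\big),\qquad q=(p,s)\in\mR^m\times\mR^{n-m},
\end{equation}
where $k,a>0$ and $G$ is smooth, symmetric and positive definite. A {\it $\gamma$-solution} for an input $u\in\cK$ is a Lipschitz curve $q$ on an interval $[0,t_1]$ with $|q(0)|\le\gamma$ and $|\dot q-G^{-1}Y|\le\gamma$ almost everywhere.

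\begin{proposition}\label{prop:model}
There exist a gradient model and $\gamma>0$ such that all $\gamma$-solutions satisfy
\begin{equation}\label{goal}
|s|<1,\qquad |k(x-p)-F(u_t)|<\varepsilon .
\end{equation}
\end{proposition}

\pf Put $\eta=\min(1,\varepsilon/7)$ and take $\tau,e_0$ from Lemma \ref{lem:supply}. Choose $0<\nu\le\eta$ with $\nu(4+(2R_1+3)\tau)\le e_0$, and set
\[
\tilde F(h)=F(h)+\frac{\eta\,h(0)}{\sqrt{|h(0)|^2+\nu^2}} .
\]
Then $|\tilde F-F|\le\eta$ and $\tilde F(h)\cdot h(0)\ge F(h)\cdot h(0)+\eta|h(0)|-\nu$.

{\it The model.} The maps $L_lh=\int_{-\infty}^0e^{lt}h(t)\,dt$, $l=1,2,\dots$, are continuous and separate the points of $\cH$. By the Stone--Weierstrass theorem there are $L=(L_1,\dots,L_{l_0})$ and a smooth compactly supported $\varphi$ with $|\varphi(Lh)-\tilde F(h)|\le\nu$ on $\cH$. Put
\[
K=\|\varphi\|_\infty(R_1+2)+1,\qquad y_1=\nu+(K+1)\tau .
\]
Let $S$ be smooth, even and convex, with $S(0)=0$, $S''(0)>0$ and $S'(y)=\sign y$ for $|y|\ge\nu$. Let $\lambda>0$ be a smooth function that equals $\nu$ on $[-\nu,y_1]$ and exceeds $K$ at $-2\nu$ and at $y_1+1$.

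We first use coordinates $(p,\xi_1,\dots,\xi_{l_0},y)$, with $\xi_l\in\mR^m$ and $y\in\mR$. For $c>0$ take the potential $\frac k2|x-p|^2+\frac c2|\xi|^2+S(y)$ and the metric
\[
c|\dot p|^2+c\sum_l\frac{|\dot\xi_l-\dot p|^2}{l}+\frac{(\dot y-\varphi(\xi)\cdot\dot p)^2}{\lambda(y)} .
\]
The gradient equations are
\begin{equation}\label{tank}
\begin{array}{l}
c\dot p=k(x-p)-f_0,\qquad f_0:=c\sum_l\xi_l+S'(y)\varphi(\xi),\\[1mm]
\dot\xi_l=\dot p-l\xi_l,\\[1mm]
\dot y=\varphi(\xi)\cdot\dot p-\lambda(y)S'(y).
\end{array}
\end{equation}
Thus $y$ is the level of a leaking tank, which receives the work of the force $\varphi(\xi)$. Fix $c$ with $c(R_1+1+l_0(R_1+3))\le\eta$. We then take $k$ large, and finally $\gamma$ small. A $\gamma$-solution satisfies (\ref{tank}) up to $O(\gamma)$.

{\it Bounds.} Put $\alpha=(k(x-p)-f_0)/c$, so that $|\alpha(0)|<1$. As long as $|\alpha|\le R_1+1$, we have
\[
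|\dot p|\le R_1+2,\qquad|\xi_l|\le R_1+3,\qquad-2\nu\le y\le y_1+1,
\]
the last by the choice of $\lambda$. Hence $f_0$ and $\dot f_0$ are bounded independently of $k$ and $\gamma$. Since $c\dot\alpha=k(u-\alpha+O(\gamma))-\dot f_0$, the norm $|\alpha|$ decreases near the value $R_1+1$ if $k$ is large. So these bounds hold for all times. Consequently $x-p=O(1/k)$ and
\begin{equation}\label{out}
|k(x-p)-S'(y)\varphi(\xi)|\le\eta .
\end{equation}
The difference $\Delta=\xi_l-L_lu_t-(p-x)$ satisfies $\dot\Delta=-l\Delta+O(1/k+\gamma)$. Therefore $|\varphi(\xi)-\tilde F(u_t)|\le2\nu$. Furthermore, integration by parts gives $|\int\varphi(\xi)\cdot(\dot p-u)|\le\nu$ over all intervals of length at most $\tau$.

{\it The output.} If $|F(u_t)|<\eta$, then $|S'(y)\varphi(\xi)-F(u_t)|\le5\eta$, because $|S'|\le1$. Otherwise take $t_0$ from Lemma \ref{lem:supply}. We claim that $y(t)\ge\nu$. Below the level $y_1$ we have
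\[
\dot y\ge\varphi(\xi)\cdot\dot p-2\nu\ge-(K+1).
\]
If $y\ge y_1$ somewhere in $[t_0,t]$, the claim follows from the definition of $y_1$. If not, then
\[
y(t)\ge-2\nu+\big(e_0-\nu\tau-2\nu R_1\tau-\nu\big)-2\nu\tau\ge\nu .
\]
Thus $S'(y(t))=1$, and $|S'(y)\varphi(\xi)-F(u_t)|\le3\eta$. In both cases (\ref{out}) bounds the output error by $6\eta<\varepsilon$.

Finally let $s=a^{-1/2}\big(\sqrt c\,\xi,\ \sign(y)\sqrt{2S(y)}\big)$. This is a diffeomorphism, and it brings the equations into the form (\ref{model}). For large $a$ the bounds above give $|s|<1$. The inverse has bounded derivative on $|s|\le1$, so the statement holds in the new coordinates with a smaller $\gamma$. \qed

\section{From gradient systems to periodic potentials}\label{sec:phase}

The matrix $G(s)$ still represents a modulated transformer. In this section it is replaced by constant dampers and a periodic potential.

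\subsection{Decomposition of the damping}

Define
\[
\Omega=\{(q,x)\mid |s|\le1,\ k|x-p|\le\|F\|+3\varepsilon\}.
\]
The function $Y$ is bounded on $\Omega$. If $G$ is changed slightly on $|s|\le1$, a $\gamma/2$-solution of the new model is therefore a $\gamma$-solution of the old one until it reaches the boundary of $\Omega$. By (\ref{goal}) it never does. So Proposition \ref{prop:model} persists under small uniform changes of $G$.

Choose $c_0>0$ with $G>c_0I$ on $|s|\le1$. With a fine smooth partition $\sum_l\psi_l^2=1$, approximate $G-c_0I$ by $\sum_l\psi_l^2(G(s_l)-c_0I)$. Write each constant matrix as a sum of terms $vv^T$, and approximate the vectors $v$ by rational ones. After decreasing $\gamma$ we may thus assume that
\begin{equation}\label{decomp}
G(s)=c_0I+b\sum_{j=1}^J\chi_j(s)^2\,\bn_j\bn_j^T,\qquad \bn_j\in\mZ^n,\quad b>0,
\end{equation}
where the $\chi_j$ are smooth, $2\pi$-periodic in each variable, and bounded by $1$.

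\subsection{The phase model}

For $\theta\in\mR^n$ and $\sigma\in\mR^{n-m}$ define $\Gamma(\theta,\sigma)\in\mathbb C^J=\mR^{2J}$ by
\[
\Gamma_j=\chi_j(\sigma)e^{i\bn_j\cdot\theta}.
\]
The point $\delta\Gamma_j(q/\delta,s)$ runs around a small circle with speed close to $|\chi_j\bn_j\cdot\dot q|$. A damper $b$ that follows this point will therefore produce the $j$-th term of (\ref{decomp}).

Let $\omega$ be smooth and $2\pi$-periodic, with $|\omega'|\le1$ and $\omega(r)=r$ for $|r|\le3/2$. Apply it componentwise to $\zeta\in\mR^{2J}$, and put
\[
\cW(\theta,\sigma,\zeta)=\Lambda\big(\tfrac12|\Gamma|^2-\omega(\zeta)\cdot\Gamma\big),\qquad\Lambda>0 .
\]
This function is $2\pi$-periodic in all variables. With $\theta=q/\delta$ and a disturbance $d=(d_q,d_\sigma,d_\zeta)$, consider
\begin{equation}\label{phase}
\begin{array}{rcl}
c_0\dot q&=&Y(q,x)-\nabla_\theta\cW+d_q,\\[1mm]
c_1\dot\sigma&=&a(s-\sigma)-\nabla_\sigma\cW+d_\sigma,\\[1mm]
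b\delta\dot\zeta&=&-\Lambda\zeta-\nabla_\zeta\cW+d_\zeta .
\end{array}
\end{equation}

\begin{proposition}\label{prop:phase}
There exist $\Lambda$ and $\beta\in(0,1)$ with the following property. For all $K_0,\tau_0>0$ there are $c_1,\delta_0>0$ such that, for $\delta\le\delta_0$, every solution of (\ref{phase}) on an interval $[t_0,t_1]$ with
\[
(q,x)\in\Omega,\qquad|d|\le\beta,\qquad|\sigma(t_0)|,|\zeta(t_0)|\le K_0
\]
satisfies $|\dot q-G(s)^{-1}Y(q,x)|\le\gamma$ on $[t_0+\tau_0,t_1]$.
\end{proposition}

\pf Take $\beta=1/\Lambda$ with $\Lambda$ large. Constants in $O(\cdot)$ depend only on the gradient model and on $\Omega$. Since $\nabla\cW$ is bounded, $\sigma$ is bounded independently of $c_1$ and $\delta$, and $\dot q,\dot\sigma$ are bounded independently of $\delta$.

Each real component of $\nabla_\zeta\cW$ is bounded by $\Lambda$. Hence, after a time that tends to zero with $\delta$, all components of $\zeta$ remain in $[-3/2,3/2]$. In that region $\cW+\frac\Lambda2|\zeta|^2=\frac\Lambda2|\zeta-\Gamma|^2$. Introduce
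\[
e_j=\Lambda(\Gamma_j-\zeta_j)e^{-i\bn_j\cdot\theta}\in\mathbb C .
\]
For small $\delta$ the equations become
\begin{equation}\label{rot}
\begin{array}{rcl}
c_0\dot q&=&Y-\sum_j\chi_j\bn_j\im e_j+d_q,\\[1mm]
c_1\dot\sigma&=&a(s-\sigma)-\sum_j\nabla\chi_j\re e_j+d_\sigma,\\[1mm]
(b\delta/\Lambda)\,\dot e_j&=&-e_j+ib(\bn_j\cdot\dot q)(\chi_j-e_j/\Lambda)+O(1/\Lambda),
\end{array}
\end{equation}
where $\chi_j=\chi_j(\sigma)$. The remainder contains $d_\zeta$ and $b\delta\dot\chi_j$.

Put $v=G(\sigma)^{-1}Y$ and $e_j^*=ib\chi_j\bn_j\cdot v$. Both are $O(1)$. Write $\dot q=v+\tilde v$ and $e=e^*+\tilde e$. By (\ref{decomp}),
\[
c_0\tilde v=-\sum_j\chi_j\bn_j\im\tilde e_j+d_q ,
\]
so that $\dot q=O(1+|\tilde e|)$. As $\dot e^*$ is bounded independently of $\delta$, for small $\delta$ we have
\[
\frac{b\delta}{\Lambda}\dot{\tilde e}_j=-\tilde e_j+ib\chi_j\bn_j\cdot\tilde v-\frac{ib}{\Lambda}(\bn_j\cdot\dot q)(\tilde e_j+e_j^*)+O(1/\Lambda).
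\]
Take the real inner product with $\tilde e$. The second term on the right contributes $b\,\tilde v\cdot(d_q-c_0\tilde v)\le b\beta^2/(4c_0)$. In the third term, the part containing $\tilde e_j$ contributes zero, and the rest contributes $O((1+|\tilde e|)|\tilde e|/\Lambda)$. For large $\Lambda$ it follows that
\[
\frac{b\delta}{\Lambda}\frac{d}{dt}|\tilde e|^2\le-|\tilde e|^2+O(1/\Lambda^2).
\]
Initially $\tilde e=O(\Lambda)$. Thus for small $\delta$ we have $\tilde e=O(1/\Lambda)$ and $\tilde v=O(1/\Lambda)$ from time $t_0+\tau_0/2$ on.

Since $\re e^*=0$, the second equation of (\ref{rot}) then reads $c_1\dot\sigma=a(s-\sigma)+O(1/\Lambda)$, while $\dot s=O(1)$. If $c_1$ has been chosen small enough, which can be done independently of $\delta$, then $\sigma-s=O(1/\Lambda)$ from time $t_0+\tau_0$ on. Hence $\dot q=G(s)^{-1}Y+O(1/\Lambda)$. The constant does not depend on $K_0$ or $\tau_0$, so a large $\Lambda$ proves the claim. \qed

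\section{From periodic potentials to graphs}\label{sec:graphs}

Let $V$ be as in Theorem \ref{thm:periodic}. After rescaling, its minimal period is $2\pi$. We show that springs with this law, together with linear springs, generate every periodic potential.

\subsection{Couplers}

A {\it coupler} for the phases $\Theta\in\mR^N$ is a function $\cU(\Theta,z)$ that is uniformly strongly convex in the {\it hidden} variables $z$, and is a finite sum of positive multiples of terms
\[
V(\Theta_i-z_j),\qquad V(-z_j),\qquad z_j^2,\qquad(z_i-z_j-\alpha)^2\quad(0\le\alpha\le2\pi).
\]
We call $\alpha$ a {\it rest length}. Since $V$ is bounded, the quadratic part of $\cU$ is positive definite. The minimizer $z^*(\Theta)$ is smooth and periodic. So is the {\it reduced potential} $\Psi(\Theta)=\cU(\Theta,z^*(\Theta))$, and $\nabla\Psi=\nabla_\Theta\cU(\Theta,z^*)$.

\begin{proposition}\label{prop:coupler}
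Up to additive constants, the reduced potentials of couplers are $C^1$-dense in the smooth functions on the torus $\mR^N/2\pi\mZ^N$.
\end{proposition}

\pf Let $\cC_N$ be the $C^1$-closure of the reduced potentials plus constants. It is a convex cone, since couplers can be scaled, and can be added with disjoint hidden variables. The family of these cones is closed under identifying phases and under setting a phase to zero. For small $\kappa>0$ consider
\[
\Psi_\kappa(\Theta)=\min_{z\in\mR}\Big(\tfrac12z^2+\kappa\sum_{i=1}^NV(\Theta_i-z)\Big).
\]

{\it Translates.} For $\alpha\in[0,2\pi]^N$ and $K\ge1$, the function
\[
\tfrac12z_0^2+\sum_i\Big(\tfrac K2(z_i-z_0-\alpha_i)^2+\kappa V(\Theta_i-z_i)\Big)
\]
is a coupler if $\kappa$ is below a bound independent of $K$. Its minimizer satisfies $z_i=z_0+\alpha_i+O(1/K)$ and $z_0=\kappa\sum_iV'(\Theta_i-z_i)$. Hence its reduced potential converges in $C^1$ to $\Psi_\kappa(\Theta-\alpha)$ as $K\to\infty$. So $\cC_N$ contains all translates of $\Psi_\kappa$, and therefore its convolutions with the nonnegative functions $1+\cos(\bn\cdot\Theta+\phi_0)$. It follows that if the Fourier coefficient $\hat\Psi_\kappa(\bn)$ is nonzero, then $\cos(\bn\cdot\Theta+\phi_0)\in\cC_N$ for every $\phi_0\in\mR$.

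{\it Fourier coefficients.} Let $\bn=(n_1,\dots,n_N)$ with $\bar n:=\sum_in_i\ne0$. Let $D$ denote the derivative in the direction $\mathbf 1=(1,\dots,1)$, and $\langle\cdot\rangle$ the mean over the torus. The minimizer satisfies $z=\kappa\sum_iV'(\Theta_i-z)=D\Psi_\kappa$. Put $\phi=\Theta-z\mathbf 1$ and $X(\phi)=\kappa\sum_iV'(\phi_i)$. Then $z=X(\phi)$, and $\Theta=\phi+X(\phi)\mathbf 1$ defines a diffeomorphism of the torus with Jacobian $1+DX$.

The function $E(\phi)=\exp(-i\bn\cdot\phi-i\bar nX)$ satisfies $DE=-i\bar n(1+DX)E$. In particular $\langle(1+DX)E\rangle=0$. Changing variables and integrating by parts,
\[
i\bar n\,\hat\Psi_\kappa(\bn)=\langle X(1+DX)E\rangle=\frac i{\bar n}\langle X\,DE\rangle=-\frac i{\bar n}\langle E\,DX\rangle=\frac i{\bar n}\langle E\rangle .
\]
The last mean factorizes:
\begin{equation}\label{kepler}
\hat\Psi_\kappa(\bn)=\frac1{\bar n^2}\prod_{l=1}^N\frac1{2\pi}\int_0^{2\pi}e^{-in_lr-i\bar n\kappa V'(r)}\,dr .
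\end{equation}
For $n_l\ne0$ the $l$-th factor equals $\kappa\bar nn_l\hat V(n_l)+O(\kappa^2)$. Thus $\hat\Psi_\kappa(\bn)\ne0$ for small $\kappa$, provided $\bar n\ne0$ and all $n_l$ belong to $A=\{j\ne0\mid\hat V(j)\ne0\}$.

{\it All frequencies.} The set $A$ is symmetric. It generates $\mZ$, because $2\pi$ is the minimal period. Hence any nonzero integer linear form in $\Theta$ is a sum of terms $j\Theta_i$ with $j\in A$, where phases may be repeated. If the coefficients add up to zero, append one more term $j\Theta_0$ with $j\in A$. Apply the preceding steps with an independent phase for each term. Then identify the repeated phases and set $\Theta_0=0$. This shows that $\cC_N$ contains $\cos(\bn\cdot\Theta+\phi_0)$ for all $\bn$ and $\phi_0$, and thus all trigonometric polynomials. \qed

\subsection{Small dampers and small masses}

Two standard estimates will be used repeatedly.

\begin{lemma}\label{lem:track}
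Let $c\dot z=-\nabla_z\cU(t,z)+d$ with $|d|\le d_0$. Let $z^*(t)$ be an $L$-Lipschitz curve of critical points, and suppose that $\nabla_z^2\cU\ge\lambda I>0$ within distance $r\le\infty$ of $z^*(t)$. If $|z-z^*|<r$ at time $t_0$ and $cL+d_0<\lambda r$, then for $t\ge t_0$
\[
|z(t)-z^*(t)|\le e^{-\lambda(t-t_0)/c}|z(t_0)-z^*(t_0)|+(cL+d_0)/\lambda .
\]
\end{lemma}

\pf As long as $|z-z^*|<r$ we have $c\frac d{dt}|z-z^*|\le-\lambda|z-z^*|+cL+d_0$. This gives the estimate, and also prevents the distance from reaching $r$. \qed

\begin{lemma}\label{lem:mass}
Consider a network started at rest in an equilibrium, with $u\in\cK$. As long as all spring forces are bounded by $K$, we have $|\dot Z_v|\le C$ and $|\mu\ddot Z_v|\le C\mu$ at all internal vertices. The constant $C$ depends on $K$, the springs and the dampers, but not on $\mu$, $u$ or $t$.
\end{lemma}

\pf Write (\ref{network}) as $\mu\ddot Z_v+c_v\dot Z_v=\Phi_v$. Then $|\dot Z_v|\le\sup|\Phi_v|/c_v$. Since the $V_e''$ are bounded, so is $\dot\Phi_v$. For $\mu>0$ we have $\ddot Z_v(0)=0$, and the differentiated equation gives $|\ddot Z_v|\le\sup|\dot\Phi_v|/c_v$. \qed

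\subsection{The core network}

Fix $\Lambda,\beta$ from Proposition \ref{prop:phase}, and write $\Theta=(\theta,\sigma,\zeta)$. By Proposition \ref{prop:coupler} there is a coupler $\cU$ with $|\nabla\Psi-\nabla\cW|\le\beta/4$. It is essential that this coupler does not depend on $\delta$.

The {\it core} has {\it visible} vertices with positions $q,\delta\sigma,\delta\zeta$, and {\it hidden} vertices with positions $\delta z$. Their dampers are $c_0$, $c_1/\delta$, $b$ and $c_2$, respectively, and there are no masses. With $\theta=q/\delta$, the potential is
\begin{equation}\label{core}
U_c=\tfrac k2|x-p|^2+\tfrac a2|s-\delta\sigma|^2+\delta\Big(\tfrac a2|\sigma|^2+\tfrac\Lambda2|\zeta|^2+\cU(\Theta,z)\Big).
\end{equation}
This is a sum of springs of the form (\ref{law}) and of linear springs with positive stiffness. Some of the linear springs between hidden vertices have a rest length $\delta\alpha$. The effect of these rest lengths is a constant force $g$ on the hidden vertices, which is independent of $\delta$.

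As initial states we admit the compact set
\[
\cS=\{U_c\le\delta(\cU(0,0)+1)\}\qquad(x=0).
\]
It contains $Z=0$ in its interior. On $\cS$ we have $q=O(\sqrt\delta)$, and $\sigma,\zeta,z$ are bounded uniformly in $\delta\le1$.

We also allow {\it additional forces}, of norm at most $\beta/4$ on the visible vertices and at most $2|g|+1$ on the hidden ones. Periodic springs exert bounded forces. So, as long as $(q,x)\in\Omega$, each of $\sigma,\zeta,z$ follows the gradient flow of a positive definite quadratic form with bounded forcing. Hence
\begin{equation}\label{apriori}
|\sigma|,|\zeta|,|z|\le K_0,\qquad|\dot q|,|\dot x|\le M,
\end{equation}
with $K_0$ and $M$ independent of $c_1,c_2$ and $\delta\le1$. In particular the elongations of all linear springs are then bounded.

Let $\rho>0$ be so small that, whenever all components of $q$ and $x$ have modulus at most $4\rho$, the point $(q,x)$ is interior to $\Omega$ and
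\begin{equation}\label{rho}
|q|\le\gamma,\qquad|G^{-1}Y|\le\gamma,\qquad k|p|\le\varepsilon/2 .
\end{equation}
Put $\tau_0=\rho/(4M)$, and take $c_1$ from Proposition \ref{prop:phase}. For a motion starting in $\cS$, let $t_*$ be the first time at which a component of $q$ or $x$ has modulus $4\rho$, with $t_*=\infty$ if there is none. For small $\delta$ we have $t_*\ge4\tau_0$.

\begin{proposition}\label{prop:core}
There exists $\beta_1>0$, depending only on $\cU$ and $\beta$, such that the following holds for all sufficiently small $\delta$ and, given $\delta$, all sufficiently small $c_2$. Consider a motion of the core on $[0,t_1]$, starting in $\cS$, with additional forces as above. Suppose that from time $t_*-2\tau_0$ on, the additional force on the hidden vertices has norm at most $\beta_1$. Then $(q,x)$ stays in the interior of $\Omega$, the bounds (\ref{apriori}) hold, and
\[
|k(x-p)-F(u_t)|\le2\varepsilon .
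\]
\end{proposition}

\pf We work up to the first time at which $(q,x)$ reaches the boundary of $\Omega$. Suppose first that $t_*\le t_1$. The speed of $\Theta$ is bounded independently of $c_2$. Let $\lambda$ be the convexity constant of $\cU$. By Lemma \ref{lem:track} with $r=\infty$, for small $c_2$ we have $|z-z^*(\Theta)|\le2\beta_1/\lambda$ from time $t_*-\tau_0$ on. For small $\beta_1$ this implies $|\nabla_\Theta\cU-\nabla\Psi|\le\beta/4$. For small $\delta$ the terms $a\delta\sigma$ in the forces derived from (\ref{core}) contribute at most $\beta/4$ as well.

Thus the visible vertices satisfy (\ref{phase}) with $|d|\le\beta$ from time $t_*-\tau_0$ on. By Proposition \ref{prop:phase} and (\ref{rho}), the curve $\hat q(t)=q(\max(t,t_*))$ is a $\gamma$-solution. If $t_*>t_1$, then $\hat q=0$ is a $\gamma$-solution. In either case (\ref{goal}) holds for $\hat q$. After $t_*$ we have $\hat q=q$, and before $t_*$ we have $k|p-\hat p|\le\varepsilon$. This proves the estimate and shows that the boundary of $\Omega$ is not reached. \qed

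\section{Synthesis of the networks}\label{sec:synthesis}

We now modify the core in two ways. Each yields a $3\varepsilon$-realization of $F$, which suffices because $\varepsilon$ is arbitrary.

\subsection{A single spring law}

The linear springs are replaced by long chains of periodic ones, just as arrays of Josephson junctions serve as linear inductors \cite{Manu}.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:periodic}.}
With $\lambda=\alpha/2\pi$ we have
\[
(1-\lambda)r^2+\lambda(r-2\pi)^2=(r-\alpha)^2+4\pi^2\lambda(1-\lambda).
\]
So a linear spring with rest length $\delta\alpha$ can be replaced by parallel ones with rest lengths $0$ and $2\pi\delta$. This leaves the forces unchanged and adds a constant $O(\delta)$ to $U_c$. Fix $\delta$ and $c_2$ as in Proposition \ref{prop:core}, with $\delta$ so small that the resulting energy is at most $\varepsilon/2$ on $\cS$. Choose a compact interval $I$ whose interior contains all elongations of linear springs permitted by $\Omega$ and (\ref{apriori}).

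Replace each linear spring, of stiffness $\kappa$ and rest length $r_0\in\{0,2\pi\delta\}$, by a chain of $\ell$ springs with energies $\ell\kappa\delta^2V(r/\delta)/V''(0)$. These are of the form (\ref{law}). For total elongation $r\in I$, call the chain {\it balanced} if its first link has elongation $r_0+(r-r_0)/\ell$ and the other links have elongation $(r-r_0)/\ell$. By periodicity all links then carry the same force
\[
\frac{\ell\kappa\delta}{V''(0)}\,V'\Big(\frac{r-r_0}{\ell\delta}\Big).
\]
As $\ell\to\infty$, this force and the energy of the balanced chain converge, uniformly on $I$, to those of the linear spring. For large $\ell$ the balanced state is a nondegenerate local minimum with respect to the inner vertices of the chain, uniformly for $r\in I$.

On the boundary of $\cS$ the potential $U_c$ exceeds its value at $Z=0$ by $\delta$. For large $\ell$, the energy with balanced chains therefore attains its minimum over $\cS$ at an interior point. This point, with balanced chains, is a local minimum of the full potential $U$, and $U\le\varepsilon$ there. We take it as the initial equilibrium.

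Give the inner vertices of the chains a damper $c_3$, and give all internal vertices the mass $\mu$. All spring forces are now globally bounded. By Lemma \ref{lem:mass}, the core vertices have speeds bounded independently of $c_3$ and $\mu$, and for fixed $c_3$ the inertial forces are $O(\mu)$. Choose first $\ell$ large, then $c_3$ small, and then $\mu$ small. By Lemma \ref{lem:track} the chains stay as close to balance as we wish, as long as their elongations lie in $I$.

During that time the core vertices perform a motion of the core with additional forces below $\min(\beta/4,\beta_1)$, and $|f-k(x-p)|\le\varepsilon$. By Proposition \ref{prop:core} the elongations never reach the boundary of $I$, and $|f-F(u_t)|\le3\varepsilon$. \qed

\subsection{Starting from the relaxed equilibrium}

To avoid initial energy, the force $g$ has to be switched on by the input itself. This is done by a latch, which closes before time $t_*$ and never reopens.

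\medskip\noindent\textbf{Proof of Theorem \ref{thm:relaxed}.}
Take the core for $V=1-\cos$ and set all rest lengths to zero. This amounts to the additional force $-g$ on the hidden vertices. Take $\rho<1/8$ so small that also $2\sqrt n\rho\le\min(\beta/8,\varepsilon)$. Call the boundary vertices, including the ground, and the vertices $q_i$ the {\it triggers}. Add two vertices with positions $w_+,w_-$ and damper $c_w$, and the following springs.

\begin{enumerate}
\item For each trigger $v$, springs $P(Z_v-w_+)$ and $P(w_--Z_v)$. Here $P$ is convex, $P(r)=0$ for $r\le0$, and $P'(r)=\rho$ for $r\ge\rho$.

\item A spring $Q(w_+-w_-)$ with $Q\ge0=Q(0)$, $|Q'|\le\rho/4$, and $Q'=-\vartheta$ on $[\rho,3]$. Such a $Q$ exists for sufficiently small $\vartheta\in(0,\rho/4]$: it rises on part of $(0,\rho)$ and then descends slowly.

\item For each hidden vertex $j$, a spring $\delta g_j\psi\big((w_+-\delta z_j-1)/\delta\big)$. Here $\psi$ has compact support, $|\psi'|\le1$, and $\psi'=1$ on $[-K_0-1,K_0+1]$. For $|z|\le K_0$ these springs exert the force $g$ on the hidden vertices if $|w_+-1|\le\delta$. They exert no force if $|w_+-1|\ge K_1\delta$, for some constant $K_1>1$.

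\item Springs from $w_\pm$ to the ground, whose energies are symmetric wells centered at $\pm1$ and vanish at distance more than $(K_1+1)\delta$ from it. Their force never points away from $\pm1$, and has magnitude $K_2$ for $\delta\le|w_\pm\mp1|\le K_1\delta$. The constant $K_2$ exceeds by $2$ the sum of the bounds for the forces of items 1--3 on $w_\pm$.
\end{enumerate}

The energies in items 3 and 4 are $O(\delta)$, and for small $\delta$ they vanish for elongations $|r|\le1/2$. Adding $C\delta r^2/(1+r^2)$ to each of them, with a suitable constant $C$, makes them nonnegative. All springs are then admissible, and we start at $Z=0$.

Choose $c_w$ with $12c_w+4c_w/\vartheta<2\tau_0$. Then choose $\delta$, $c_2$ and $\mu$ small, in this order. We work on the maximal interval on which $(q,x)\in\Omega$ and $|\sigma|,|\zeta|,|z|\le K_0+1$. There all spring forces are bounded. By Lemma \ref{lem:mass}, the inertial forces and the $O(\delta)$ corrections together have norm at most $\min(\vartheta/2,\beta/8,\beta_1)$. Thus the additional forces on the core are within the allowed bounds, and (\ref{apriori}) holds.

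At $w_+=-\rho$ the spring of item 1 attached to the ground dominates all opposing forces. At $w_+=1+\delta$ the well does. The same applies to $w_-$, so that
\[
-\rho\le w_+\le1+\delta,\qquad-1-\delta\le w_-\le\rho .
\]
In particular $\Delta:=w_+-w_-$ lies in $[-2\rho,3]$.

Suppose $t_*$ is finite. During $[t_*-4\tau_0,t_*]$ the largest and smallest trigger positions differ by at least $3\rho$, by (\ref{apriori}). If $\Delta\le\rho$ at such a time, then some spring of item 1 has argument at least $\rho$. Moreover $|w_\pm|\le2\rho$, so items 3 and 4 are inactive. Hence
\[
c_w\dot\Delta\ge\rho-\rho/2-\vartheta\ge\rho/4 .
\]
So within time $12c_w$ we have $\Delta\ge\rho$, and this persists until $t_*$. Then $c_w\dot w_+\ge\vartheta/2$ as long as $w_+\le1-\delta$. Consequently $w_+$ enters $[1-\delta,1+\delta]$ before time $t_*-2\tau_0$. By the choice of $K_2$ it never leaves this interval.

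From that time on item 3 restores the force $g$, and the additional force on the hidden vertices is at most $\beta_1$. So Proposition \ref{prop:core} applies, as it also does when $t_*=\infty$. It shows that our maximal interval is the whole horizon, and that $|k(x-p)-F(u_t)|\le2\varepsilon$. Finally, item 1 changes the boundary force by at most $2\sqrt m\rho\le\varepsilon$. \qed

\section{Conclusions}

We have shown that, for bounded Lipschitz inputs, the systems approximated by mass-spring-damper networks on graphs with vanishing initial energy are exactly the passive ones. This holds among continuous time-invariant systems on finite intervals, and among those with fading memory on the half line. In this sense neither the restriction from ports to terminals, nor the restriction to gradient dynamics, nor the restriction to one periodic spring law imposes a condition on the external behavior. There is no conflict with the reciprocity of the linearized networks, since the linearization only describes displacements that are small compared with $\delta$.

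The construction uses widely separated parameters, and we have given no bound on the number of vertices. It would be of interest to determine how this number must grow as $\varepsilon\to0$, already for the gyrator. Two further questions remain open: to describe the limits of networks of convex springs, and to decide whether every odd passive system is a limit of relaxed Kuramoto networks.

\end{document}
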